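# A Short Proof of Truth Learning Under Diffusion Adaptation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, elementary proof of the theorem of Zhao and Sayed that diffusion social learning finds the true state almost surely. The assumptions are theirs: finite state and signal spaces, positive marginal likelihoods, signals that are i.i.d. over time, a collectively identifiable truth, a primitive combination matrix, one positive prior on the truth, and a prevailing signal for each agent. Signals may be arbitrarily dependent across agents. The proof follows a single number, the largest expected inverse square root of an agent's belief in the truth, whose decrease bounds the mean square of every false belief. It needs no Perron vector, Kullback-Leibler divergence, martingale convergence theorem, or preliminary convergence of forecasts. Under the same assumptions, it also shows that the expected error at time $i$ is $O(1/i)$, an order that is attained in an example.**

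***Index Terms*—Social networks, non-Bayesian learning, diffusion strategy, arithmetic averaging, almost sure convergence.**

## I. Introduction

A basic question about social networks is whether agents who cannot identify the state of their environment alone can do so by exchanging opinions. In non-Bayesian models, each agent applies Bayes' rule to its own data and pools opinions by a simple rule. Jadbabaie *et al.* [1] established learning for a consensus rule, which uses the neighbors' previous beliefs. Zhao and Sayed [2] established it for the diffusion rule (4) below, which uses their updated beliefs.

Our subject is the main result of [2], which is Lemma 4 there. Its proof is a chain of four limit statements. A Kullback-Leibler risk, averaged with the Perron vector of the network, converges. Hence forecasts become correct. Hence each agent rejects the states it can distinguish from the truth. Finally, these rejections spread through the graph. The analysis in [1] and the treatment of arithmetic averaging in the monograph [3] follow a similar route and rely on martingale convergence. Other works remove the prevailing signals for the consensus rule [4], allow random graphs [5], or allow more general pooling rules [6], [7]. The recent theorem of [7] assumes independence across agents and strictly positive priors, so it does not contain the result of [2].

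In this article, one finite-time inequality, (14), replaces the chain of limits. Two changes make this possible. We measure risk by an inverse square root instead of a logarithm, so that the gain from a Bayesian update is an explicit sum of squares. We also follow the worst agent instead of a weighted average, so that the network enters only through the positivity of one power of its stochastic matrix. The only limit is taken in the last step.

Several ingredients are borrowed. The use of convexity in the pooling step, the use of prevailing signals, and the qualitative form of our Lemma 1 come from [1], [2]. The square-root calculation is familiar in single-agent prediction from Vovk [8] and from Hutter and Muchnik [9, Lemma 4]. Proving that predictions converge by summing mean-square errors goes back to Solomonoff [10]. Following the largest coordinate is a classical device for regular Markov chains [11]. Our contribution is to combine these ideas into a direct proof, which invokes no result from these works. We mostly keep the notation of [2].

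## II. Problem Formulation

Let $\mathcal N=\{1,\dots,N\}$ be the set of agents, $\Theta$ a finite set of states, and $\theta^o\in\Theta$ the true state. Boldface letters denote random quantities. Agent $k$ starts from a given probability distribution $\mu_{k,0}$ on $\Theta$.

At time $i\ge1$, agent $k$ receives a signal $\boldsymbol\xi_{k,i}$ in a finite set $\mathcal S_k$. In state $\theta$, this signal has distribution $L_k(\cdot|\theta)$, and $L_k(s|\theta)>0$ for all $k,s,\theta$. All probabilities are computed under $\theta^o$. The profiles $(\boldsymbol\xi_{1,i},\dots,\boldsymbol\xi_{N,i})$ are i.i.d. over time, but the entries of a profile may be dependent. We write $\mathcal F_i$ for the $\sigma$-algebra generated by the profiles up to time $i$.

The states that agent $k$ can distinguish from the truth form the set
$$\bar\Theta_k\triangleq\{\theta\in\Theta: L_k(\cdot|\theta)\ne L_k(\cdot|\theta^o)\}.$$
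As in [2], we assume throughout that the truth is collectively identifiable:
$$\bigcup_{k\in\mathcal N}\bar\Theta_k=\Theta\setminus\{\theta^o\}.\tag{1}$$
A signal $s_k^o\in\mathcal S_k$ is *prevailing* for agent $k$ if, for some $\delta>0$,
$$L_k(s_k^o|\theta^o)-L_k(s_k^o|\theta)\ge\delta\qquad\text{for all }\theta\in\bar\Theta_k.\tag{2}$$
When every agent has such a signal, we fix one $\delta$ that serves for all of them.

## III. Diffusion Social Learning

An agent $k$ holding the belief $\boldsymbol\mu_{k,i}$ assigns to its next signal the distribution
$$\boldsymbol m_{k,i}(s)\triangleq\sum_{\theta\in\Theta}\boldsymbol\mu_{k,i}(\theta)L_k(s|\theta).\tag{3}$$
The diffusion rule consists of a Bayesian update followed by an average:
$$\boldsymbol\psi_{k,i+1}(\theta)=\boldsymbol\mu_{k,i}(\theta)\frac{L_k(\boldsymbol\xi_{k,i+1}|\theta)}{\boldsymbol m_{k,i}(\boldsymbol\xi_{k,i+1})},\qquad
\boldsymbol\mu_{k,i+1}(\theta)=\sum_{\ell\in\mathcal N}\alpha_{\ell k}\,\boldsymbol\psi_{\ell,i+1}(\theta).\tag{4}$$
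The matrix $A=[\alpha_{\ell k}]$ is left-stochastic, meaning that it is nonnegative and its columns sum to one. It is also primitive, meaning that all entries of $A^n$ are positive for some $n\ge1$. We fix such an $n$ and set
$$a\triangleq\min_{\ell,k}\,[A^n]_{\ell k}>0,\qquad c\triangleq\min_{k,s,\theta}L_k(s|\theta)>0.\tag{5}$$
Inequalities between vectors are understood entrywise.

## IV. Convergence Analysis

We begin by noting that a fixed fraction of any agent's belief reaches every agent in $n$ steps.

*Lemma 1:* For all $k,\ell\in\mathcal N$, $\theta\in\Theta$, and $i\ge0$,
$$\boldsymbol\mu_{k,i+n}(\theta)\ge a\,c^n\,\boldsymbol\mu_{\ell,i}(\theta).\tag{6}$$

*Proof:* The fraction in (4) is at least $c$, since its denominator is at most one. The column vector $\boldsymbol\mu_i(\theta)$ of the agents' beliefs in $\theta$ therefore satisfies
$$\boldsymbol\mu_{i+1}(\theta)\ge cA^{\mathsf T}\boldsymbol\mu_i(\theta).\tag{7}$$
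Iterating $n$ times gives (6). ∎

Suppose that some agent has a positive prior on $\theta^o$. By (6), all beliefs in $\theta^o$ are positive at time $n$, and by (7) they stay positive. At a given time each belief takes only finitely many values. Hence, for $i\ge n$, the following *risks* are finite:
$$r_{k,i}\triangleq\mathbb E\big[\boldsymbol\mu_{k,i}(\theta^o)^{-1/2}\big],\qquad J_i\triangleq\max_{k\in\mathcal N}r_{k,i}.\tag{8}$$
The largest risk falls whenever some agent gives weight to states that it can distinguish from the truth. We denote this weight by $\boldsymbol\mu_{k,i}(\bar\Theta_k)\triangleq\sum_{\theta\in\bar\Theta_k}\boldsymbol\mu_{k,i}(\theta)$.

*Lemma 2:* Suppose that some agent has a positive prior on $\theta^o$ and that every agent has a prevailing signal. Then, for all $k\in\mathcal N$ and $i\ge n$,
$$J_{i+n}\le J_i-a\,d_{k,i},\qquad\text{where}\quad d_{k,i}\triangleq\frac{\delta^2}{8}\,\mathbb E\big[\boldsymbol\mu_{k,i}(\bar\Theta_k)^2\big].\tag{9}$$

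*Proof:* Write $\boldsymbol x=\boldsymbol\mu_{k,i}(\theta^o)$, $p=L_k(\cdot|\theta^o)$, and $\boldsymbol q=\boldsymbol m_{k,i}$. By (2) and (3),
$$p(s_k^o)-\boldsymbol q(s_k^o)\ge\delta\,\boldsymbol\mu_{k,i}(\bar\Theta_k).\tag{10}$$
Given $\mathcal F_i$, the signal $\boldsymbol\xi_{k,i+1}$ has distribution $p$. Since $p$ and $\boldsymbol q$ each sum to one,
$$\begin{aligned}
\mathbb E\big[\boldsymbol\psi_{k,i+1}(\theta^o)^{-1/2}\,\big|\,\mathcal F_i\big]
&=\boldsymbol x^{-1/2}\sum_s\sqrt{p(s)\boldsymbol q(s)}\\
&=\boldsymbol x^{-1/2}\Big(1-\tfrac12\sum_s\big(\sqrt{p(s)}-\sqrt{\boldsymbol q(s)}\big)^2\Big)\\
&\le\boldsymbol x^{-1/2}-\tfrac18\big(p(s_k^o)-\boldsymbol q(s_k^o)\big)^2.
\end{aligned}\tag{11}$$
The last step keeps only the term $s=s_k^o$, and uses $\boldsymbol x\le1$ and $|\sqrt u-\sqrt v|\ge|u-v|/2$ for $u,v\in[0,1]$.

By (10) and (11), $\mathbb E[\boldsymbol\psi_{k,i+1}(\theta^o)^{-1/2}]\le r_{k,i}-d_{k,i}$ for every $k$. Collect the $r_{k,i}$ and $d_{k,i}$ into column vectors $r_i$ and $d_i$. Convexity of $x^{-1/2}$, applied to the average in (4), gives
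$$r_{i+1}\le A^{\mathsf T}(r_i-d_i)\le A^{\mathsf T}r_i.\tag{12}$$
Using the first bound at time $i$ and the second at the next $n-1$ times, we get $r_{i+n}\le(A^{\mathsf T})^n(r_i-d_i)$. Each row of $(A^{\mathsf T})^n$ sums to one and has all entries at least $a$. Every entry of $r_{i+n}$ is therefore at most $J_i-a\,d_{k,i}$. ∎

The result of Zhao and Sayed now follows by summation.

*Theorem 1 ([2, Lemma 4]):* In the model of Section II, suppose that (a) $A$ is left-stochastic and primitive, (b) some agent has a positive prior on $\theta^o$, and (c) every agent has a prevailing signal. Then the beliefs generated by (4) satisfy
$$\lim_{i\to\infty}\boldsymbol\mu_{\ell,i}(\theta^o)=1\quad\text{almost surely, for every }\ell\in\mathcal N.\tag{13}$$

*Proof:* Fix $\ell$ and $\theta\ne\theta^o$. By (1), there is an agent $k$ with $\theta\in\bar\Theta_k$. Lemma 1 gives $\boldsymbol\mu_{k,i+n}(\bar\Theta_k)\ge ac^n\boldsymbol\mu_{\ell,i}(\theta)$. With $\gamma\triangleq a^3c^{2n}\delta^2/8$, Lemma 2 at time $i+n$ then yields
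$$\boxed{\;\gamma\,\mathbb E\big[\boldsymbol\mu_{\ell,i}(\theta)^2\big]\le J_{i+n}-J_{i+2n}\;}\qquad(i\ge0).\tag{14}$$
The right side telescopes and the risks are nonnegative, so
$$\gamma\,\mathbb E\sum_{i\ge0}\boldsymbol\mu_{\ell,i}(\theta)^2\le J_n+\dots+J_{2n-1}<\infty.$$
The series is thus finite almost surely, and its terms tend to zero. This holds for each of the finitely many $\theta\ne\theta^o$, which proves (13). ∎

It is summability that gives almost sure convergence here. In [2], the passage from (30) to (32) draws an almost sure conclusion from expectations tending to zero. That passage needs an additional step, which can be supplied by summing inequality (28) of that paper.

## V. Convergence Rate and Examples

The proof of Theorem 1 is complete, and this section is not needed for it. We first show that (14) also contains a rate.

*Corollary 1:* Under the assumptions of Theorem 1, $\mathbb E[1-\boldsymbol\mu_{k,i}(\theta^o)]=O(1/i)$ for every $k$.

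*Proof:* Let $i\ge n$. In the notation of (11),
$$\mathbb E\big[\boldsymbol\psi_{k,i+1}(\theta^o)^{-1}\,\big|\,\mathcal F_i\big]=\boldsymbol x^{-1}\sum_s\boldsymbol q(s)=\boldsymbol x^{-1}.$$
By convexity of $1/x$, the quantity $\max_k\mathbb E[\boldsymbol\mu_{k,i}(\theta^o)^{-1}]$ never exceeds its value $B$ at time $n$.

Put $e_i=J_i-1\ge0$, which is nonincreasing by (12). For $0<x\le1$,
$$\tfrac12(1-x)\le x^{-1/2}-1\le x^{-1/2}(1-x).\tag{15}$$
The upper bound, the Cauchy-Schwarz inequality, and (14) give
$$e_i^2\le B\max_k\mathbb E\Big[\Big(\sum_{\theta\ne\theta^o}\boldsymbol\mu_{k,i}(\theta)\Big)^2\Big]\le C\,(e_i-e_{i+2n}),\qquad C\triangleq B|\Theta|^2/\gamma.$$
Hence $1/e_{i+2n}-1/e_i\ge1/C$ whenever $e_{i+2n}>0$, so $e_i=O(1/i)$. The lower bound in (15) finishes the proof. ∎

Two exactly solvable examples show the limits of these results. Both have $N=2$, all weights $\alpha_{\ell k}=1/2$, uniform priors, and
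$$\mathcal S_k=\{-1,+1\},\qquad L_k(s|\theta)=\frac{1+\theta s}{2},\qquad\theta^o=0.$$
Under the true state, $\boldsymbol\xi_{1,i}$ is uniform and $\boldsymbol\xi_{2,i}=-\boldsymbol\xi_{1,i}$.

*Example 1 (the order $1/i$ is attained):* Let $\Theta=\{0,\frac12\}$. The signal $-1$ is prevailing, so Theorem 1 applies. By (4), the two agents share a deterministic belief $z_i$ in the false state, with $z_0=1/2$ and
$$z_{i+1}=\frac{z_i(4-z_i)}{4-z_i^2},\qquad\text{so that}\qquad\frac1{z_{i+1}}-\frac1{z_i}=\frac{1-z_i}{4-z_i}\le\frac14.$$
Thus $z_i\ge4/(i+8)$. In particular, no argument that yields exponential decay can prove Theorem 1 at full strength.

*Example 2 (assumption (c) cannot simply be deleted):* Let $\Theta=\{-\frac12,0,\frac12\}$. Condition (1) and assumptions (a) and (b) hold, but neither signal is prevailing. From uniform beliefs, the Bayesian step gives $\boldsymbol\psi_{k,i}(\theta)=(1+\theta\boldsymbol\xi_{k,i})/3$. The average over the two agents is again uniform, so the agents never learn. When signals may be dependent across agents, a statement of the theorem without (c), such as [12, Theorem 1], therefore needs some further hypothesis.

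## VI. Conclusion

We proved the learning theorem of Zhao and Sayed under its original assumptions from one telescoping inequality. The proof uses the expansion of a square, the convexity of $x^{-1/2}$, and the positivity of $A^n$. Under the same assumptions, the inequality bounds the expected error by $O(1/i)$, and this order cannot be improved in general.
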